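# Tree Ensembles over Missing Data: A Sharp Threshold for Certifiable Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is *certifiably robust* if it does not depend on how the missing values in the training set are filled in. Bian et al. (2024) decided this property for Naive Bayes. They asked for results on random forests and gradient boosted trees, and for a framework covering general classifiers. We introduce *greedy learners*, a class that includes decision trees, forests, boosting and forward feature selection. For $n$ rows and $d$ discretized features we show that: (i) every greedy learner of bounded size can be certified in polynomial time up to near-ties between splits, which for Gini trees and boosting have width $O(\sqrt d)$, independently of $n$; (ii) certification becomes exact, with high probability, when ties are broken by random noise of this order; and (iii) the order $\sqrt d$ is optimal, since the problem is **NP**-hard for near-ties of width $c\sqrt d$, already for one tree of depth two. Without a bound on the size, certifying boosted trees is **NP**-hard even at width $n^{1-\varepsilon}$, and certifying standard random forests is hard for typical random seeds.

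## 1 Introduction

Cleaning a training set is expensive, and the effort is wasted on a prediction that no cleaning could change. Whether this is so can be decided efficiently for nearest neighbors (Karlaš et al., 2020) and for Naive Bayes (Ramoni & Sebastiani, 2001; Bian et al., 2024). On tabular data, however, the usual models are decision trees and their ensembles. The known verifiers for tree training are sound, but they come with no guarantee on when they succeed (Drews et al., 2020; Meyer et al., 2021). This leaves a basic question:

> *How precisely can the robustness of a tree learner be certified in polynomial time?*

For Naive Bayes, each feature can be pushed to its extreme separately. The next example shows why trees are different.

**Example 1.1.** A lender trains a tree of depth two whose root asks whether an applicant owns a home. This field is `NULL` for three applicants, so cleaning decides which child each of them reaches. In the child that contains the test point, one split $a$ leads to rejection and all its rivals lead to approval. Suppose that, for each pair of the three applicants, one rival overtakes $a$ when both reach this child and another does so when neither does.

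Each rival can be beaten on its own, so a verifier that examines the rivals one at a time cannot certify the prediction. Yet two of the three applicants always land on the same side. Hence $a$ never wins, and the prediction is robust.

The example asks for a two-coloring that balances many sets at once, which is a problem of *discrepancy*. We show that discrepancy governs both the algorithms and the lower bounds. We consider the two problems of Bian et al. (2024), for a single test point.

**Decision Problem:** Do all completions of the training set lead to the same prediction?

**Data Poisoning Problem:** How few cells of a clean training set must be erased before two completions lead to different predictions?

**Contributions.**

- We give one certification algorithm for all greedy learners (Theorem 3.1). For a Gini tree of depth $h$ it takes time $(nd)^{O(h)}$. It either certifies the prediction or exhibits completions that disagree when splits within $O(h^{3/2}\sqrt d)$ of the best gain may be chosen. Gains range up to $n$, and there is no restriction on the number of missing cells.
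- If the learner adds a little random noise to its split scores, the algorithm computes the exact set of possible predictions with high probability and never returns a wrong answer (Theorem 3.4).
- We classify gradient boosting for every number of trees and every depth (Theorem 4.1). One stump is tractable. Every other fixed size has a threshold at $\Theta(\sqrt d)$. Unbounded size is hard even at tolerance $n^{1-\varepsilon}$. We also prove hardness for standard random forests (Theorem 4.3).
- For poisoning, we obtain the same algorithmic guarantees with no loss in the number of cells. For trees of unbounded depth, the optimum is **NP**-hard to approximate within $n^{1-\varepsilon}$ (Section 5).

## 2 Preliminaries

**Data Model.** A dataset has $n$ indexed rows. Each has a feature vector in $U^d$ and a label in $\mathcal Y$, where $U$ and $\mathcal Y$ are finite. The test point $\mathbf t\in U^d$ is complete.

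**Missing Values and Possible Worlds.** An *instance* gives every cell $(i,j)$ a nonempty set $U_{ij}\subseteq U$ of allowed values and a cost $w_{ij}(v)\in\{0,1\}$ for each of them. It also specifies a budget $B$. A *possible world* is a choice of allowed values with total cost at most $B$. An incomplete dataset is the case where all costs are zero, $U_{ij}=U$ for `NULL` cells, and the other sets are singletons. Costs are needed only for poisoning.

**Certifiable Robustness.** Let $L$ be the set of labels that the learner predicts for $\mathbf t$ over all possible worlds. The test point is certifiably robust if $|L|=1$. A randomized learner uses the same seed in every world.

**Greedy Learners.** A *test* is a predicate "$x_j\in A$" on one feature. The learner has a list of $p$ tests. For binary features $p=d$, and for threshold splits $p=d(|U|-1)$.

**Definition 2.1.** A *greedy learner* maintains a partition of the rows into *groups*. The initial partition does not depend on feature values. At step $r$, based on its *history* so far, the learner either outputs a label or does the following.

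1. It chooses nonempty sets of *active* groups and of *candidate* tests, and a score function $s_{r,q}$ for each candidate $q$.
2. For each candidate it forms the vector $\mathbf N_{r,q}$ that counts the rows passing $q$ in each active group.
3. It selects a candidate maximizing $s_{r,q}(\mathbf N_{r,q})$, breaking ties by index. It appends $(q,\mathbf N_{r,q})$ to the history and splits each active group in two by $q$.

Each score is defined on the real box $\prod_g[0,|g|]$ over the active groups. It must be *quasiconvex*, meaning that its sublevel sets are convex.

We write $k$ for the maximum number of steps and $G$ for the maximum number of groups, counting empty ones. The learner has *bounded size* if $G$ is a constant; note that $k\le G$. We write $\omega(\delta)$ for a bound on the change in any score when each count changes by at most $\delta$.

The history determines all group sizes. We assume that the learner is defined on every history whose counts lie in the corresponding boxes. We also assume that its choices, and comparisons of scores up to an integer offset, take polynomial time.

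**Tree Learners.** Let features be binary and labels be $\pm1$. Fix a rational learning rate $\eta\in(0,1]$. Fix an odd, nondecreasing, 1-Lipschitz link $\psi$ that maps rationals to rationals in polynomial time, with $\theta:=\psi(\eta)>0$. The identity gives the squared loss, and a piecewise linear approximation of $\tanh$ approximates the logistic loss.

The learner $\mathsf{Boost}(T,h)$ (Friedman, 2001) starts from $F=0$ and fits $T$ trees in turn to the residuals $y-\psi(F(x))$. Let $R(V)$ be the sum of the residuals over a set $V$ of rows. At a node $V$ of depth less than $h$ whose residuals are not all equal, it selects the feature maximizing

$$\mathrm{gain}(j)=\frac{R(V_1)^2}{|V_1|}+\frac{R(V_0)^2}{|V_0|}-\frac{R(V)^2}{|V|}.\tag{1}$$

Here $V_v$ consists of the rows of $V$ with $x_j=v$, and $0/0=0$. The node is split if the selected gain is positive. Each leaf adds $\eta$ times its mean residual to $F$. The prediction is $+1$ if $F(\mathbf t)>0$ and $-1$ otherwise.

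For $T=1$, the gain is proportional to the decrease in Gini impurity and leaves predict by majority. This is CART (Breiman et al., 1984). A *random forest* (Breiman, 2001) takes a majority vote of such trees, each trained on resampled rows with random candidate features at each node.

**Lemma 2.2.** *The following are greedy learners. The bounds on $\omega$ are for $\delta\ge1$ and fixed $|\mathcal Y|$, and in the last three rows for fixed size parameters.*

| Learner | $k$ | $G$ | $\omega(\delta)$ |
|---|---|---|---|
| Gini tree of depth $h$ | $h$ | $\lvert\mathcal Y\rvert(h+1)$ | $O(\delta)$ |
| Entropy tree of depth $h$ | $h$ | $\lvert\mathcal Y\rvert(h+1)$ | $O(\delta\log n)$ |
| Forest of $T$ Gini trees of depth $h$, row multiplicities at most $W$ | $Th$ | $\lvert\mathcal Y\rvert(W+1)^T(h+1)^T$ | $O(\delta)$ |
| $\mathsf{Boost}(T,h)$ | $T2^h$ | $2^{Th+1}$ | $O(\delta)$ |
| Forward selection of $k$ binary features by training loss, for any efficiently fitted model and bounded loss | $k$ | $\lvert\mathcal Y\rvert2^k$ | $O(\delta)$ |

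Appendix A contains the proof.

**Problem Definitions.** For an integer $\tau$, a *$\tau$-run* is an execution in which each step may select any candidate $q$ such that

$$s_{r,q'}(\mathbf N_{r,q'})\le s_{r,q}(\mathbf N_{r,q})+\tau\quad\text{for every other candidate }q'.$$

Only the selection is relaxed. Leaf values, residuals and stopping decisions use the true counts. Let $L_\tau$ be the set of labels output by $\tau$-runs on possible worlds. These sets grow with $\tau$, and $L_{-1}\subseteq L\subseteq L_0$. For $\tau\ge0$, the promise problem $\mathsf{Gap}(\tau)$ asks us to distinguish two cases:

> *Robust:* all $\tau$-runs on all possible worlds output the same label.
>
> *Non-robust:* all $\tau$-runs on one possible world output $+1$, and all $\tau$-runs on another output $-1$.

If $\mathsf{Gap}(\tau)$ is **NP**-hard, with the non-robust case as the yes-case, then the exact Decision Problem is **coNP**-hard under every tie-breaking rule.

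## 3 Decision Algorithms

Throughout this section, $\kappa$ is a positive integer with $\kappa\ge\omega(CG^{3/2}\sqrt p)$, where $C$ is the absolute constant of Lemma 3.2. For Gini trees and for boosting of bounded size over a fixed domain, we can take $\kappa=O(\sqrt d)$.

### 3.1 Certification up to Near-Ties

**Theorem 3.1.** *For every greedy learner there is a deterministic algorithm that, given an instance and an integer $\tau$, computes a set $\Lambda$ with*

$$L_\tau\subseteq\Lambda\subseteq L_{\tau+\kappa}$$

*in time $p^{k+O(1)}(n+1)^{O(G)}(d|U|)^{O(1)}$. For each label in $\Lambda$, it returns a possible world and a $(\tau+\kappa)$-run on it that outputs this label.*

With $\tau=0$, the answer $|\Lambda|=1$ proves exact robustness. The algorithm gives this answer whenever $|L_\kappa|=1$.

We enumerate histories instead of worlds. Once the counts of the winning tests are fixed, the requirement that a rival loses is a convex constraint.

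**Step 1: a linear program for each history.** Fix a complete history $\mathcal H$, and let $s_r^*$ be the score of its selection at step $r$. Every final group $g$ has a prescribed size $n_g$. It consists of the rows of one initial group whose features lie in a box $\prod_jX_{gj}$.

Call $g$ *available* to row $i$ if it descends from the initial group of $i$ and all the sets $U_{ij}\cap X_{gj}$ are nonempty. For available pairs, introduce nonnegative variables $\alpha_{ig}$ and $\alpha_{igjv}$, where $v\in U_{ij}\cap X_{gj}$. Require

$$\sum_g\alpha_{ig}=1,\qquad\sum_i\alpha_{ig}=n_g,\qquad\sum_v\alpha_{igjv}=\alpha_{ig},\qquad\sum_{i,g,j,v}w_{ij}(v)\,\alpha_{igjv}\le B.\tag{2}$$

For a test $q$ of the form "$x_j\in A$", define the fractional count vector $\bar{\mathbf N}_{r,q}$ as follows. Its coordinate for an active group is the sum of $\alpha_{igjv}$ over all $i$, all $v\in A$, and all final groups $g$ descending from that group. For every candidate $q$ rejected at step $r$, require

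$$\bar{\mathbf N}_{r,q}\in\mathrm{conv}\{\mathbf N\text{ an integer point of the box}:\ s_{r,q}(\mathbf N)\le s_r^*+\tau\}.\tag{3}$$

We express (3) with one coefficient for each of the at most $(n+1)^G$ integer points. Call the resulting program $\mathrm{LP}(\mathcal H)$.

**Step 2: rounding.** The group sizes must be preserved exactly, since they determine the history. The rivals' counts may move a little.

**Lemma 3.2.** *Consider a bipartite multigraph with at most $G$ right vertices. Each edge $e$ has a rational weight $\lambda_e\ge0$, an integer cost and a vector $\phi_e\in\{0,1\}^Q$. Suppose the weights sum to $1$ at every left vertex and to an integer $n_g$ at every right vertex $g$. In deterministic polynomial time we can choose a set $E'$ of edges, with one at every left vertex and $n_g$ at every $g$, whose cost is at most the $\lambda$-weighted cost and which satisfies*

$$\Big\|\sum_{e\in E'}\phi_e-\sum_e\lambda_e\phi_e\Big\|_\infty\le CG\sqrt Q .$$

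Lemma 3.2 and Theorem 3.1 are proved in Appendices B.1 and B.2.

> **Algorithm 1: Certify($\tau$)**
>
> 1. Set $\Lambda\leftarrow\emptyset$.
> 2. For each complete history $\mathcal H$, solve $\mathrm{LP}(\mathcal H)$. If it is feasible, add the label of $\mathcal H$ to $\Lambda$ and round the solution to a possible world.
> 3. Return $\Lambda$ and the rounded worlds.

**Running Time.** A step with $a$ active groups has at most $p(n+1)^a$ outcomes and increases the number of groups by $a$. Hence there are at most $p^k(n+1)^G$ complete histories. Each program has size polynomial in $p$, $d$, $|U|$ and $(n+1)^G$.

### 3.2 Exact Certification with Random Tie-Breaking

For $\sigma>1$, the *$\sigma$-noisy* version of a greedy learner adds $\xi_{r,q}$ to the score of test $q$ at step $r$. The $\xi_{r,q}$ belong to the seed and are independent, with $\Pr[\xi_{r,q}=i]=\sigma^{-1}(1-1/\sigma)^i$ for integers $i\ge0$. For each seed this is again a greedy learner with the same $\kappa$. In this subsection, $L$ and $L_\tau$ refer to the noisy learner.

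Noise does not eliminate near-ties, because a world can be chosen with knowledge of the seed. It does make it unlikely that a label is reachable *only* through near-ties.

**Lemma 3.3.** *For every instance, label $l$ and integers $\tau<\tau'$,*

$$\Pr[\,l\in L_{\tau'}\setminus L_\tau\,]\le k(\tau'-\tau)/\sigma.$$

The bound depends on neither the number of worlds nor the number of tests. It is proved in Appendix B.3.

**Theorem 3.4.** *Given an instance and the seed of a $\sigma$-noisy greedy learner, an algorithm with the running time of Theorem 3.1 outputs either the exact set $L$ or "unknown". For every instance, it outputs "unknown" with probability at most $3|\mathcal Y|k\kappa/\sigma$ over the seed.*

*Proof.* Let $\Lambda^-$ and $\Lambda^+$ be the outputs of Certify($-2\kappa$) and Certify($0$). Then

$$L_{-2\kappa}\subseteq\Lambda^-\subseteq L_{-\kappa}\subseteq L\subseteq L_0\subseteq\Lambda^+\subseteq L_\kappa .$$

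If $\Lambda^-=\Lambda^+$, output this set. Otherwise output "unknown". In that case some label lies in $L_\kappa\setminus L_{-2\kappa}$, so Lemma 3.3 and a union bound finish the proof. ∎

For a Gini tree of depth $h$, noise of scale $O(h^{5/2}\sqrt d/\varepsilon)$ therefore gives exact certification with probability $1-\varepsilon$.

## 4 Hardness of the Decision Problem

We now show that both the tolerance and the bound on the size are necessary.

**Theorem 4.1.** *Fix $\eta$ and $\psi$, and consider $\mathsf{Boost}(T,h)$ on incomplete datasets.*

1. *If $T=h=1$, the exact Decision Problem is solvable in polynomial time.*
2. *For every other fixed pair $(T,h)$, there are constants $0<c_1<c_2$ such that $\mathsf{Gap}(\tau)$ is solvable in polynomial time for $\tau\ge c_2\sqrt d$ and is **NP**-hard for $0\le\tau\le c_1\sqrt d$. Hardness holds even if only one feature has missing values.*
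3. *Suppose one of $T,h$ is fixed and the other is given in unary. For every $\varepsilon\in(0,1)$, $\mathsf{Gap}(\lfloor n^{1-\varepsilon}\rfloor)$ is **NP**-hard, even with at most one missing value per row. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(Th)\,(nd)^{o(Th)}$ for any computable $f$.*

The proof is in Appendices C.1–C.3. For a single tree, item 3 shows that the exponent $O(h)$ in Theorem 3.1 is optimal. The amount of noise in Theorem 3.4 is also optimal, up to a logarithmic factor.

**Corollary 4.2.** *Fix $(T,h)\ne(1,1)$ and let $\sigma\le c_1\sqrt d/(3\ln d)$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm decides robustness for the $\sigma$-noisy learner with probability $2/3$ over the seed on every instance.*

*Proof.* Let $\tau=\lfloor c_1\sqrt d\rfloor$. Except with probability $kd\,e^{-\tau/\sigma}=o(1)$, all noise values are at most $\tau$. Then every noisy execution is a $\tau$-run of the noiseless learner, so the algorithm would solve $\mathsf{Gap}(\tau)$. ∎

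The randomness built into a random forest does not make certification easy either.

**Theorem 4.3.** *Consider a forest of $T$ trees, with $T$ given in unary. Each tree is grown without a depth limit on a bootstrap sample, with $\lceil\sqrt d\rceil$ random candidate features at each node. A 3-CNF formula can be mapped in polynomial time to an incomplete dataset and a test point such that, with probability at least $0.99$ over the seed:*

- *if the formula is unsatisfiable, every tree votes $-1$ in every possible world;*
- *if it is satisfiable, all trees vote $+1$ in one possible world and all vote $-1$ in another.*

The dataset is built before the seed is drawn. The proof is in Appendix C.4.

## 5 Data Poisoning Algorithms

Let $\mathcal D$ be a complete dataset with prediction $l^*$. Erasing a set of cells makes $\mathbf t$ non-robust exactly when some assignment to those cells changes the prediction. This is the observation behind Lemma 4.2 of Bian et al. (2024), and it holds for any learner.

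The optimum $\mathrm{OPT}$ is therefore the least number of cells whose alteration changes the prediction. Let $\mathrm{OPT}_\kappa$ be the least number of altered cells after which some $\kappa$-run outputs a label other than $l^*$. Either quantity may be infinite.

**Corollary 5.1.** *For every greedy learner, within the time bound of Theorem 3.1, we can compute $B^*$ with $\mathrm{OPT}_\kappa\le B^*\le\mathrm{OPT}$. For a $\sigma$-noisy learner and any budget $B$ chosen before the seed, we can decide whether $\mathrm{OPT}\le B$ with the guarantee of Theorem 3.4.*

*Proof.* Allow every value in every cell, at cost $1$ if it differs from $\mathcal D$. Run Certify($0$) for $B=0,\dots,nd$. Let $B^*$ be the first budget for which $\Lambda\ne\{l^*\}$, or $\infty$ if there is none. The bounds follow from $L\subseteq\Lambda\subseteq L_\kappa$. For the second claim, $\mathrm{OPT}\le B$ holds exactly when $|L|\ge2$ at budget $B$. ∎

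For Naive Bayes, poisoning one test point is solvable in polynomial time (Bian et al., 2024). For deep trees it cannot even be approximated.

**Theorem 5.2.** *For CART with the depth limit given as input, and every $\varepsilon\in(0,1)$, approximating $\mathrm{OPT}$ within a factor $n^{1-\varepsilon}$ is **NP**-hard.*

The proof is in Appendix D.

## 6 Related Work

**Learning over Incomplete Data.** Karlaš et al. (2020) and Fan & Koutris (2022) study certain predictions for nearest neighbors. Ramoni & Sebastiani (2001) and Bian et al. (2024) treat Naive Bayes. Zhen et al. (2024) test whether one model is optimal for all completions, and Zhu et al. (2024) over-approximate the set of possible linear models.

**Robustness of Tree Learners.** The closest work is by Drews et al. (2020) and Meyer et al. (2021), who verify tree training under several kinds of data perturbation by abstract interpretation. We take from Drews et al. the idea of following only the path of the test point. Their verifier bounds each split score by its own interval, whereas our program constrains all rivals jointly and has a completeness guarantee. Calzavara et al. (2024) give a heuristic poisoning attack on trees. The hardness result of Kantchelian et al. (2016) concerns perturbing the test point of an already trained ensemble.

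**Data Poisoning.** Jia et al. (2021) and Levine & Feizi (2021) certify ensembles by assuming the worst of every base model that sees a modified row. Gupta et al. (2025) prove hardness of label poisoning for linear classifiers. Exact certificates are known for gradient-based training through mixed-integer programming (Sosnin et al., 2026), and for infinite-width networks under label flips (Mohgaonkar et al., 2026).

**Discrepancy and Isolation.** We use the theorem of Spencer (1985), first made algorithmic by Bansal (2010), and the matching hardness theorem of Charikar et al. (2011). Lemma 3.2 combines the bit-by-bit rounding of Lovász et al. (1986) with rounding along cycles, as in Gandhi et al. (2006). Bansal & Nagarajan (2016) give related rounding results under matroid constraints. Lemma 3.3 is in the spirit of the isolation lemma (Mulmuley et al., 1987) and of winner gaps in smoothed analysis (Beier & Vöcking, 2006).

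## 7 Conclusion, Limitations, and Future Work

For Gini trees and boosted trees of any bounded size beyond a single stump, efficient certification is possible down to near-ties of order $\sqrt d$, and no further unless $\mathbf P=\mathbf{NP}$. Random tie-breaking at this scale makes certification exact. For unbounded size, even very coarse certification is hard.

These results are theoretical, and we report no experiments. The exponent in the running time is optimal for one tree, but for boosting it is exponential in $Th$, while our lower bound is linear. Minimum leaf sizes can destroy quasiconvexity and are not covered. Our lower bounds for boosting use mean residuals as leaf values and do not treat Newton steps. The complexity of forests with many shallow trees and a random seed remains open.

## A Missing Details in Section 2

### A.1 Proof of Lemma 2.2

*Trees.* Start with one group per label and grow only the path of $\mathbf t$. The current node consists of one group per label, and these groups are active. If $\mathbf g$ lists their sizes, the score is $I(\mathbf g)-I(\mathbf N)-I(\mathbf g-\mathbf N)$, where $I$ is the impurity multiplied by the number of rows. As the perspective of a concave function, $I$ is concave, so the score is convex. For Gini impurity, $I$ has bounded partial derivatives. For entropy, it is a signed sum of terms $x\log_2x$, each of which changes by $O(\delta\log n)$.

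*Forests.* Start with one group for each label and vector of $T$ multiplicities, and follow $\mathbf t$ through the trees in turn. The score is the one above, applied to a linear image of the count vector. Each tree divides a group into at most $h+1$ parts.

*Boosting.* Start with one group per label. Use one step per node, with the groups forming that node active. All rows of a group share a label and a leaf in every finished tree. They therefore share a residual, which the history determines. Thus (1) is a constant plus two quadratic-over-linear functions of the counts, and is convex. Each tree divides a group into at most $2^h$ parts.

Each tree at most doubles $1+\max|F|$, so residuals are bounded by $2^T$. The derivative of $R(V)^2/|V|$ with respect to the number of rows of residual $\rho$ is $2\rho\bar\rho-\bar\rho^2$, where $\bar\rho$ is the mean residual of $V$. This gives the bound on $\omega$.

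*Forward selection.* Start with one group per label and keep all groups active. The training loss of a fixed model on the selected features and the candidate is affine in the count vector, with bounded coefficients. The score is minus the infimum of these functions over the models, so it is convex and Lipschitz. ∎

## B Missing Details in Section 3

### B.1 Proof of Lemma 3.2

We use the following form of Spencer's theorem (Pesenti & Vladu, 2023, Theorem 4.1).

> Given at most $m$ vectors in $[-1,1]^m$, a deterministic polynomial-time algorithm finds signs for which the signed sum has $\ell_\infty$-norm $O(\sqrt m)$.

First replace $\lambda$ by a basic nonnegative solution of the linear system that fixes its vertex sums, its cost and $\sum_e\lambda_e\phi_e$. Discard the edges of weight zero, and let $E$ be the remaining set. The columns of the system indexed by $E$ are linearly independent.

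The *alternating vector* of a cycle has entries $+1,-1,+1,\dots$ along the cycle, so its vertex sums are zero. Two parallel edges count as a cycle. Edge-disjoint cycles have linearly independent alternating vectors. By the independence of the columns, their images under the cost and $\phi$ are linearly independent in $\mathbb R^{Q+1}$. Hence $E$ contains at most $Q+1$ edge-disjoint cycles.

Let $s=\lceil\log_2|E|\rceil$. The incidence matrix of a bipartite multigraph is totally unimodular. We can therefore find an integer vector $y$ with $\lfloor2^s\lambda_e\rfloor\le y_e\le\lceil2^s\lambda_e\rceil$, with the vertex sums of $2^s\lambda$ and no greater cost. Replacing $\lambda$ by $2^{-s}y$ changes each coordinate of the $\phi$-sum by at most $1$.

Now suppose the current weights are $2^{-u}y$, with $u\ge1$ and $y$ a nonnegative integer vector. All vertex sums of $y$ are even, so the edges with odd $y_e$ decompose into at most $Q+1$ simple cycles. Each cycle has at most $G$ edges of each sign. Its alternating vector thus has $\phi$-image in $[-G,G]^Q$.

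By Spencer's theorem, we can find a signed sum $z$ of these alternating vectors whose $\phi$-image has norm $O(G\sqrt Q)$. Replacing $z$ by $-z$ if necessary, its cost is at most zero. The vector $y+z$ is nonnegative and even, so the new weights $2^{-u}(y+z)$ are multiples of $2^{-(u-1)}$. They have the same vertex sums and no greater cost, and their $\phi$-sum has moved by $O(2^{-u}G\sqrt Q)$.

After $s$ rounds the weights are integers, and the total error is $1+O(G\sqrt Q)$. Since each left vertex has sum $1$, the weights describe the required set $E'$. ∎

### B.2 Proof of Theorem 3.1

Suppose a $\tau$-run on a possible world has history $\mathcal H$. Set the variables to the indicators of the final groups and cell values of that world. Then (2) holds, and each rejected count vector is one of the integer points in (3). Hence $L_\tau\subseteq\Lambda$.

Conversely, take a solution of $\mathrm{LP}(\mathcal H)$. If $\alpha_{ig}>0$, the ratios $\alpha_{igjv}/\alpha_{ig}$ define one distribution for each feature $j$. Applying their quantile functions to a single uniform variable couples them on at most $d|U|$ points. Each such point $x$ is an allowed completion of row $i$ in the box of $g$.

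For each $x$, create an edge from $i$ to $g$ whose weight is $\alpha_{ig}$ times the probability of $x$, and whose cost is that of $x$. Its vector has one coordinate for each pair $(g',q)$ of a group that is active at some step and a test. The coordinate is $1$ if $g$ descends from $g'$ and $x$ passes $q$. At most $G$ groups are ever active, so $Q\le Gp$.

The weighted cost is at most $B$. Since each test reads a single feature, the weighted sum of the vectors contains the fractional counts $\bar{\mathbf N}_{r,q}$. Lemma 3.2 now chooses one completion per row, which gives a possible world.

Split this world according to the tests selected in $\mathcal H$. Every final group has its prescribed size, and hence so does every earlier group. The selected tests therefore have their recorded count vectors. By induction on $r$, an execution making these selections has history $\mathcal H$.

For a rejected candidate, the lemma gives $\|\mathbf N_{r,q}-\bar{\mathbf N}_{r,q}\|_\infty\le CG^{3/2}\sqrt p$. Quasiconvexity and (3) then give

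$$s_{r,q}(\mathbf N_{r,q})\le s_{r,q}(\bar{\mathbf N}_{r,q})+\kappa\le s_r^*+\tau+\kappa .$$

So this execution is a $(\tau+\kappa)$-run, and $\Lambda\subseteq L_{\tau+\kappa}$. The running time was bounded in Section 3.1. ∎

### B.3 Proof of Lemma 3.3

Let $\delta=\tau'-\tau$. Let $A_r$ be the event that some execution on some possible world outputs $l$, using tolerance $\tau'$ in steps $1,\dots,r$ and tolerance $\tau$ afterwards. Then $A_0\subseteq\dots\subseteq A_k$, and the event in the lemma is $A_k\setminus A_0$. It suffices to show that $\Pr[A_r\setminus A_{r-1}]\le\delta/\sigma$.

Condition on the noise at all steps other than $r$. A world and a sequence of selections determine the history and the output, regardless of the noise. Let $\mathcal R$ be the set of such pairs that output $l$ and meet the tolerances at all steps other than $r$. This finite set does not depend on the remaining noise $\xi=(\xi_{r,q})_q$.

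If $\mathcal R$ is empty, or contains an execution with no step $r$ or with no rival at step $r$, then $A_r\setminus A_{r-1}$ cannot occur. Assume otherwise. The *margin* of an execution is the noisy score of its selection at step $r$ minus the best noisy score of a rival there. Let $Z_q(\xi)$ be the largest margin among the executions in $\mathcal R$ that select $q$ at step $r$, or $-\infty$ if there are none. With $Z=\max_qZ_q$, the event in question is

$$E=\{\xi:\ -\tau'\le Z(\xi)<-\tau\}.$$

Raising $\xi_{r,q}$ by $x$ raises $Z_q$ by exactly $x$ and raises no other $Z_{q'}$. Partition $E$ into sets $E_q$ according to the first maximizer $q$. For $i\ge0$, let $E_{q,i}$ be obtained from $E_q$ by adding $i\delta$ to coordinate $q$.

The sets $E_{q,i}$ are pairwise disjoint. Indeed, on $E_{q,i}$ the first maximizer is still $q$, and $Z$ lies in $[-\tau'+i\delta,\,-\tau+i\delta)$. Also $\Pr[E_{q,i}]=(1-1/\sigma)^{i\delta}\Pr[E_q]$. Summing over $q$ and $i$ gives

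$$\Pr[E]\le1-(1-1/\sigma)^\delta\le\delta/\sigma.\qquad∎$$

## C Missing Details in Section 4

### C.1 A Padding Lemma

Each reduction builds a *foreground* of $m$ rows and chooses an integer accuracy $1\le\gamma\le m$. We then add a *background* of all-zero rows, $b+3m$ with label $+1$ and $b$ with label $-1$, where

$$b=\lceil230\,T^2m^2/(\eta\gamma)\rceil .$$

A *block* is a set of identical rows, and features not mentioned are $0$. A *private block* of a feature has a $1$ in that feature only.

The *spine* of a tree is the path of the all-zero point $\mathbf 0$. A *pick* is a feature selected at a spine node, and we number the picks consecutively across the trees. A pick *takes* the rows of its node in which the feature is $1$. It is *clean* if its gain is positive and the rows it takes share one label and were never taken before.

The *ideal residual* of a foreground row is $y$ if the row has not been taken, and $(1-\theta)y$ if it has. At a spine node $V$, the *ideal gain* $\Phi(j)$ is the square of the sum of the ideal residuals over $V_1$, divided by $|V_1|$.

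**Lemma C.1.** *In any possible world, however features are selected:*

- *(a) If $i\le Th$ and the first $i-1$ picks are clean, then there is an $i$-th pick, and at its node $|\mathrm{gain}(j)-\Phi(j)|\le\gamma$ for all $j$.*
- *(b) If the first $Th-1$ picks are clean, the final model has $F(\mathbf 0)>0$.*
- *(c) If all $Th$ picks are clean, the final model is negative on every taken row with label $-1$.*

*Proof.* Let $\beta=5Tm/b\le\eta/46$ and $n_0=2b+3m\in[2b,3b]$. We claim that after $u$ trees with only clean picks:

- $0\le F(\mathbf 0)\le5um/b$;
- untaken rows have $F=F(\mathbf 0)$;
- taken rows have $|F-\eta y|\le2\beta$.

Assume the claim for $u<T$ trees. Every foreground residual is then within $2\beta$ of its ideal value, and so is at most $2$ in absolute value. Let $f=F(\mathbf 0)$. However the next tree is grown, its spine leaf contains the background and has $n'\ge n_0$ rows. The new value at $\mathbf 0$ is

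$$\Big(f-\eta\frac{n_0}{n'}\psi(f)\Big)+\eta\,\frac{3m+R'}{n'},$$

where $R'$ is the foreground's contribution and $|R'|\le2m$. The first term lies in $[0,f]$ and the second in $(0,5m/b]$. So the new value is positive and satisfies the claimed bound.

The rows taken by a clean pick have equal residuals, so they form a leaf. Their new value is $f+\eta(y-\psi(f))\in[\eta y,\eta y+\beta]$. While picks remain clean, these rows follow the spine in later trees. Their total further change is a difference of two values of $F(\mathbf 0)$, and so lies in $[-\beta,\beta]$. This proves the claim, and with it (b) and (c).

For (a), every spine node contains both labels of the background, so a feature is selected there unless the depth is $h$. The first term of (1) differs from $\Phi(j)$ by at most $6\beta m=30Tm^2/b$. The sets $V_0$ and $V$ contain the background, and their residual sums are at most $3m+3b\beta+2m\le20Tm$ in absolute value. So the last two fractions in (1) both lie in $[0,200T^2m^2/b]$. The total error is at most $230T^2m^2/b\le\gamma$. ∎

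Thus, while earlier picks are clean, each pick of a $\tau$-run has ideal gain within $\tau+2\gamma$ of the best candidate.

### C.2 Proof of Theorem 4.1, Items 1 and 2

**Algorithms.** For one stump, the count vector of each feature ranges over an integer rectangle, independently of the other features. A label is possible exactly when some feature has a count vector yielding that label, and every other feature has some count vector that loses to it. This can be checked by enumeration, which proves item 1.

The algorithm in item 2 is Certify($0$). By Lemma 2.2 and Theorem 3.1, it solves $\mathsf{Gap}(\tau)$ for all $\tau\ge\kappa=O(\sqrt d)$.

For hardness we use the theorem of Charikar et al. (2011).

> There is a constant $c_0>0$ such that, given $O(N)$ subsets of an $N$-element set, it is **NP**-hard to distinguish the following cases. In the first, some $\pm1$ coloring has sum $0$ on every set. In the second, every coloring has sum at least $c_0\sqrt N$ in absolute value on some set.

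We may assume that $N$ is large and that some set has at least $c_0\sqrt N$ elements, since otherwise the second case is impossible.

**Constructing the dataset.** Let $P=N^2$ and $A=\lfloor\theta c_0\sqrt N/4\rfloor$. Set $\tau=\lfloor A/2\rfloor$ and $\gamma=1$. Let $(\lambda,\lambda')=(1,3)$ if $h\ge2$, and $(\lambda,\lambda')=(2\theta,2\theta)$ if $h=1$. The features and their private blocks are:

| Feature | Size of private block | Label |
|---|---|---|
| each of $Th-2$ fillers | $\lceil(1+\theta)P\rceil$ | $-1$ |
| $z$ | $\lceil(1+\theta/2)P\rceil$ | $-1$ |
| $a$ | $P+A$ | $-1$ |
| $u_S$, for each set $S$ | $P+\mu_S$, where $\mu_S=\lfloor(\lambda/2-1)\lvert S\rvert\rfloor$ | $-1$ |
| $v_S$, for each set $S$ | $P+\nu_S$, where $\nu_S=\lfloor(3-\lambda'/2)\lvert S\rvert\rfloor$ | $+1$ |

For each element, add one row with label $-1$. It has `NULL` in $z$, and $1$ in $u_S$ and $v_S$ for every set $S$ containing the element. The test point has a $1$ in $a$ only.

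Possible worlds correspond to colorings. Let $x_S$ be the number of elements of $S$ with $z=1$, and let $D_S=x_S-|S|/2$. The coloring has sum $2D_S$ on $S$.

**The first $Th-1$ picks.** An unpicked filler has ideal gain at least $(1+\theta)P$. Until it is picked, $z$ has ideal gain $(1+\theta/2)P+O(N)$. The features $a,u_S,v_S$ have at most $P+O(N)$. A feature already picked has at most

$$(1-\theta)^2(1+\theta)P+O(N)\le(1-\theta)P+O(N).$$

So every $\tau$-run picks all the fillers and then $z$, and these picks are clean.

**The last pick.** If $h\ge2$, then $z$ was picked in the current tree, so the elements with $z=1$ have left the spine. With $w=|S|-x_S$,

$$\Phi(u_S)=P+\mu_S+w,\qquad\Phi(v_S)=\frac{(P+\nu_S-w)^2}{P+\nu_S+w}.$$

If $h=1$, those elements are present with ideal residual $-(1-\theta)$, and

$$\Phi(u_S)=\frac{(P+\mu_S+|S|-\theta x_S)^2}{P+\mu_S+|S|},\qquad\Phi(v_S)=\frac{(P+\nu_S-|S|+\theta x_S)^2}{P+\nu_S+|S|}.$$

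Apply the identity $(X-e)^2/X=X-2e+e^2/X$, where $e=O(N)$ and $X=N^2+O(N)$. In both cases,

$$\Phi(u_S)=P-\lambda D_S+O(1),\qquad\Phi(v_S)=P+\lambda'D_S+O(1),\qquad\Phi(a)=P+A .$$

If all $D_S=0$, then $a$ leads by $A-O(1)>\tau+2$, so every $\tau$-run picks it. This pick is clean and takes copies of $\mathbf t$. By Lemma C.1(c), the prediction is $-1$.

Suppose instead that some $|D_S|\ge c_0\sqrt N/2$. Since $\lambda,\lambda'\ge\theta$, one of $u_S,v_S$ has ideal gain at least $P+2A-O(1)$, so no $\tau$-run picks $a$. Then $\mathbf t$ follows the spine in every tree. By Lemma C.1(b), the prediction is $+1$.

In the first case of Charikar et al., a balanced coloring gives $-1$ and a constant coloring gives $+1$. In the second case, every world gives $+1$. Finally, $d=O(N)$, so $\tau\ge c_1\sqrt d$ for a constant $c_1>0$. The same instances work for every smaller nonnegative tolerance. ∎

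### C.3 Proof of Theorem 4.1, Item 3

**A graph gadget.** Take a graph on $N$ vertices, an integer $2\le\ell\le N$ and an integer scale $M$. Set

$$\tau=\gamma=M,\qquad H=\lceil(8\ell+8)/\theta\rceil M,\qquad\Delta=NH .$$

Create one feature per vertex and the following blocks, all with label $-1$:

- for each edge, $H$ rows with $1$ in both endpoints;
- for each vertex $v$, a private block of $\Delta-\deg(v)H$ rows;
- for each vertex $v$, a *steering* block of $4M$ rows with `NULL` in $v$.

Call a vertex *free* if neither it nor a neighbor has been picked. Suppose only free vertices have been picked so far. A free vertex has no taken rows. Its ideal gain is $\Delta$ plus the number of its steering cells filled with $1$, and picking it is clean.

Any other vertex has at least $H$ taken rows. Its ideal gain is at most the absolute value of its sum of ideal residuals, which is at most

$$\Delta+4M-\theta H\le\Delta-(8\ell+4)M .$$

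By Lemma C.1, a feature that trails another by $4M$ in ideal gain is never picked.

For an independent set $I$, the world *steered to $I$* fills the steering cells of $I$ with $1$ and all others with $0$. In this world the unpicked members of $I$ lead all other vertices by at least $4M$, so they are picked before any other vertex.

**The reduction.** Dominating Set with parameter $\ell$ is **NP**-hard. Under ETH it has no algorithm with running time $f(\ell)N^{o(\ell)}$ (Chen et al., 2006). By adding isolated vertices and increasing $\ell$ accordingly, we may assume that $\ell\ge2$ and that the fixed one of $T,h$ divides $\ell+1$. Choose the other so that $Th=\ell+1$.

Build a new graph with $\ell$ disjoint cliques. Each contains a copy of every original vertex and one *extra* vertex. For every original vertex $w$, add a *target* vertex adjacent to all copies of $w$ and of its neighbors.

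An extra vertex has neighbors only in its own clique, so every maximal independent set meets every clique. A maximal independent set of size exactly $\ell$ must dominate all targets from the cliques. Hence one exists if and only if the original graph has a dominating set of size at most $\ell$.

Apply the gadget to the new graph. Add a feature $a$ with a private block of $\Delta-4M$ rows labeled $-1$, and let $\mathbf t$ have a $1$ in $a$ only. An $M$-run picks a free vertex whenever one exists, and otherwise picks $a$. Its first $\ell$ picks therefore form an independent set, and its last pick is $a$ exactly when that set is maximal. All these picks are clean. By Lemma C.1, the prediction is $-1$ if $a$ is picked and $+1$ otherwise.

If there is no dominating set of size at most $\ell$, every $M$-run on every world predicts $+1$. If there is one, steering to a maximal independent set of size $\ell$ gives $-1$, and steering to the extra vertices gives $+1$.

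**Size.** Both $m$ and $b$ are at most $M\cdot\mathrm{poly}(N)$. Hence $n\le KM$ for some $K=\mathrm{poly}(N)$ independent of $M$, and we may take $K\ge24\ell$. With $M=K^{\lceil2/\varepsilon\rceil}$,

$$n^{1-\varepsilon}\le KM^{1-\varepsilon}\le M/K.\tag{4}$$

The tolerance $M$ thus exceeds $n^{1-\varepsilon}$, and the dataset has size $N^{O(1/\varepsilon)}$. Both lower bounds follow. ∎

### C.4 Proof of Theorem 4.3

We first record a stability bound. When all residuals are $\pm1$, the derivative computed in Appendix A lies in $[-3,1]$. One row affects at most two terms of (1). Therefore:

$$\text{inserting or deleting one row changes any gain at a given node by at most }6.\tag{5}$$

Here a node is identified by the tests that lead to it.

**Constructing the dataset.** Let the formula have $\ell\ge2$ clauses. Form a graph with one clique of literals per clause and edges between contradictory literals. Add to the first clique a vertex $v^*$ adjacent to all others. This graph has an independent set of size $\ell$ exactly when the formula is satisfiable.

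Use the gadget of Appendix C.3 and the padding for a single tree of depth $\ell+1$, with $\eta=\theta=1$. Before padding, add two features $a,a'$ and the following blocks with label $-1$:

- for each clique, $8M$ rows with $1$ in $a'$ and in all vertices of the clique;
- a block of $A=\Delta-(8\ell-4)M$ rows with $1$ in $a$ and $a'$;
- a private block of $4M$ rows for $a$.

The test point has a $1$ in $a'$ only. After $i$ picks of free vertices, the ideal gains satisfy

$$\Phi(\text{free vertex})\ge\Delta+8M,\qquad\Phi(\text{other vertex})\le A,$$
$$\Phi(a)=A+4M,\qquad\Phi(a')=A+8M(\ell-i)\le\Delta+4M .$$

So an $M$-run first picks a maximal independent set $I$. It then picks $a$ if $|I|=\ell$, and $a'$ if $|I|<\ell$. Steering works as before, because every free vertex has received the same $8M$ extra rows.

**Random features.** Replace each of the $d_0$ features by $\rho$ copies, in the data and in $\mathbf t$. Copies of a missing cell may be filled differently, but the bounds above hold for every copy. In a steered world we fill all copies alike. The analysis therefore remains valid if the candidate set at each of the first $\ell+1$ spine nodes contains a copy of every feature.

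The seed assigns a candidate set to each node position in each tree. The spine positions do not depend on the world. The condition fails in some tree with probability at most $T(\ell+1)d_0\,e^{-\sqrt{\rho/d_0}}$, which is below $0.005$ for a polynomial $\rho$.

**Bootstrap samples.** Let $K_1$ be the number of blocks, including the two background blocks. As before, $n\le KM$ with $K$ polynomial. Choose a polynomial $M\ge(12K_1)^3K^2$ that is also large enough to give $2TK_1e^{-2n^{1/3}}\le0.005$. By Hoeffding's inequality, with probability at least $0.995$, every tree draws from every block a number of rows within $n^{2/3}$ of the block's size. This event does not depend on the world.

On this event, a tree's sample of any world $\mathcal D$ can be turned into a possible world $\mathcal D'$ by at most $K_1n^{2/3}\le M/12$ insertions and deletions. If $\mathcal D$ is steered, we can take $\mathcal D'=\mathcal D$. By (5), gains on the sample and on $\mathcal D'$ differ by at most $M/2$. So each pick is within $M$ of the best candidate on $\mathcal D'$, and the analysis above applies up to the pick of $a$ or $a'$. These picks have ideal gain at least $A\ge12M$, so they do split the sample.

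**The votes.** If $a'$ is picked, $\mathbf t$ enters a child containing only negative rows, and the tree votes $-1$.

If $a$ is picked, all rows with $a'=1$ have left the spine, so no later spine node splits on a copy of $a'$. Then $\mathbf t$ reaches the spine leaf. The labels there sum to at least $3m-m-M/12>0$, and the tree votes $+1$.

For an unsatisfiable formula, $|I|<\ell$ always holds, so all votes are $-1$. For a satisfiable formula, steering to an independent set of size $\ell$ makes all votes $+1$, and steering to $\{v^*\}$ makes all votes $-1$. ∎

## D Missing Details in Section 5

### D.1 Proof of Theorem 5.2

Use the reduction of Appendix C.3 with $T=1$, $h=\ell+1$ and $\eta=\theta=1$. Let $\mathcal D$ be the world in which all steering cells are $0$. If CART predicts $-1$ on $\mathcal D$, we already know that a dominating set of size at most $\ell$ exists. So assume it predicts $+1$.

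Suppose such a dominating set exists, and let $I$ be a maximal independent set of size $\ell$. Change one steering cell to $1$ for each vertex of $I$. The result is a possible world, so free vertices are picked as long as any exist.

At a spine node $V$, taking $x$ negative rows has gain

$$x+\frac{(R(V)+x)^2}{|V|-x}-\frac{R(V)^2}{|V|}.$$

Its derivative in $x$ is $(1+\bar y)^2$, where $\bar y>-1$ is the mean label of the remaining rows. The gain is therefore strictly increasing in $x$. Members of $I$ take $\Delta+1$ rows and other free vertices take $\Delta$. So CART picks $I$ and then $a$, and predicts $-1$. Hence $\mathrm{OPT}\le\ell$.

Now suppose no such dominating set exists, and alter at most $M/24$ cells. Each altered row is one deletion and one insertion, so by (5) every gain changes by at most $M/2$. By induction along the spine, the picks on the altered data are those of an $M$-run on $\mathcal D$. Thus $a$ is never picked and $\mathbf t$ reaches the spine leaf. The labels there sum to at least $3m-m-M/24>0$, so the prediction is unchanged. Hence $\mathrm{OPT}>M/24$.

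By (4), $M/24\ge\ell\,n^{1-\varepsilon}$. An approximation within a factor $n^{1-\varepsilon}$ would therefore decide Dominating Set. ∎
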